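# Propensity score weighted Cox regression when the number of treatments grows with the sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal hazard ratios between several treatments can be estimated from observational data by a propensity score weighted Cox model. The estimator and its sandwich variance have been justified for a fixed number $L$ of treatments, but a $K$-way factorial study has $L=2^K$. In this paper, we determine how fast $L$ may grow with the sample size $n$. Suppose the treatment groups have comparable sizes and $L\log L=o(n)$. We prove that the estimated hazard ratios are uniformly consistent and that their sandwich confidence intervals are valid. No estimator is uniformly consistent under a weaker growth condition. For factorial effects under inverse probability or overlap weights, the usual interval is valid when $L=o(\sqrt n)$ and can fail beyond that point. A bias-corrected estimator restores root-$n$ inference, with the same standard error, whenever $L\log L=o(n)$. This range is optimal in order: root-$n$ estimation is impossible once $L$ exceeds a constant multiple of $n/\log n$.

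**Keywords:** causal inference, factorial design, hazard ratio, many treatments, minimax lower bound, propensity score, sandwich variance

## 1 Introduction

Observational studies with time-to-event outcomes often report a marginal hazard ratio (MHR), obtained by weighting the sample with propensity scores and fitting a Cox model to the treatment indicators. For two treatments and inverse probability weights, Shu et al. [1] derived a sandwich variance that accounts for estimation of the weights. Zhao, Yang and Li [2] extended the method to multiple and factorial treatments with general balancing weights [3]. Their Theorem 1 establishes consistency of the estimator and of its sandwich variance, under proportional hazards and with the number of treatments fixed. Related work on variance estimation [4], calibration [5] and double robustness [6] concerns two treatments.

A fixed number of treatments is a poor description of a study that compares many providers or all combinations of several drugs. Each new treatment adds a hazard ratio and a vector of propensity coefficients, and it makes the propensity scores smaller. Zhao et al. note that their model extends to $K$ factors, but their theorem does not say how large $K$ can be.

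Existing results in growing dimension do not answer this question. Li and Ding [7] allow many treatment combinations in randomized experiments, for linear estimators. Kramer, Kennedy and Opper [8] obtain minimax risk bounds for mean outcomes under many treatments, without censoring. Xia, Nan and Li [9] give inference for an unweighted Cox model of growing dimension, but they require the dimension to be $o(\sqrt n)$ and the normalized contrast to have bounded $\ell_1$ norm. The latter condition excludes factorial effects.

We make three contributions.

1. We extend Theorem 1 of [2] to any number of treatments, provided the smallest expected group size grows faster than $\log n$. We also obtain simultaneous intervals for all pairwise MHRs (Section 2.3).
2. We remove an incidental parameter bias [10, 11] that can invalidate inference on factorial effects once there are of order $\sqrt n$ treatments (Sections 2.4 and 3).
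3. We prove matching lower bounds that hold for all estimators (Section 2.5).

Our bias correction uses the sample-split Taylor construction of Koltchinskii and Li [12], with a logarithmic number of terms as in Chang and Kuchibhotla [13]. One lower bound uses the moment matching method [14]. The main new step is Lemma 3. It shows that the two-stage fit is an analytic function of the data distribution on a neighborhood that does not shrink as treatments are added, and it bounds the influence of each group on each coefficient.

## 2 Weighted hazard ratio estimation with many treatments

### 2.1 Model, weights and estimator

We observe $n$ independent copies of $O=(U,\delta,Z,X)$ from a law $P$ that may change with $n$. The treatment $Z$ takes $L=J+1\ge2$ values $0,\dots,J$. The covariate $X$ has fixed dimension $p$ and includes an intercept. With potential event and censoring times $T(z)$ and $C(z)$, the observed outcome is $U=\min(T,C)$ and $\delta=1\{T\le C\}$. Follow-up is scaled to $[0,1]$. Write $e_z(x)=\Pr(Z=z\mid X=x)$ and
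$$\pi_z=\Pr(Z=z),\qquad m=n\min_z\pi_z,\qquad \varepsilon=(\log n/m)^{1/2}.$$

We use the assumptions of [2], with overlap and regularity made explicit through a constant $B\ge2$ that does not depend on $n$.

- **(A1)** $T=T(Z)$ and $C=C(Z)$.
- **(A2)** $T(z)\perp 1\{Z=z\}\mid X$.
- **(A3)** $B^{-1}\le e_z(X)/\pi_z\le B$.
- **(A4)** $C(z)\perp\{T(z),X\}\mid Z=z$.
- **(A5)** $e_z(x)$ follows a multinomial logistic model, with a separate coefficient vector for each treatment.
- **(A6)** $|X|\le B$, $E(XX')\succeq I/B$, $C\le1$ and $\Pr(C=1\mid Z=z)\ge1/B$. The conditional hazard $\lambda_z(t\mid X)$ of $T(z)$ lies in $[B^{-1},B]$ for $t\le1$.

Assumption (A3) allows every propensity score to tend to zero. We say the groups have *comparable sizes* if $B^{-1}\le L\pi_z\le B$ for all $z$. In that case $\varepsilon\to0$ is equivalent to $L\log L=o(n)$.

The weights are $w_z=h/e_z$, for one of three choices of $h$:

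- inverse probability weights (IPW), with $h=1$;
- ATT weights targeting group $z'$, with $h=e_{z'}$;
- overlap weights (OW), with $h=(\sum_j1/e_j)^{-1}$.

Let $\hat w_i$ be the weight of unit $i$ at the maximum likelihood fit of the propensity model. The estimator $\hat\tau$ of [2] has $\hat\tau_0=0$ and solves
$$\sum_i\hat w_i\delta_i\left[1\{Z_i=z\}-\frac{\sum_{l:U_l\ge U_i}\hat w_le^{\hat\tau_{Z_l}}1\{Z_l=z\}}{\sum_{l:U_l\ge U_i}\hat w_le^{\hat\tau_{Z_l}}}\right]=0,\qquad z=1,\dots,J.\tag{1}$$

For a measure $Q$, let $\tau(Q)$ be the result of fitting both models with $Q$ in place of the empirical distribution $P_n$. Thus $\hat\tau=\tau(P_n)$, and the estimand is $\tau=\tau(P)$. If hazards are proportional in the target population, $\tau_z$ is the log MHR of treatment $z$ against treatment $0$. Otherwise it is the usual censoring-dependent limit of a misspecified Cox fit [15]. Our results cover both cases.

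Let $\Delta_o$ be the point mass at $o$, and let $D$ denote a directional derivative. For a contrast $c\in\mathbb R^L$, meaning $c\ne0$ and $\sum_zc_z=0$, define
$$\varphi_c(o;Q)=c'D\tau(Q)[\Delta_o],\qquad \sigma_c^2=\frac1nE\varphi_c(O;P)^2,\qquad \hat\sigma_c^2=\frac1{n^2}\sum_i\varphi_c(O_i;P_n)^2 .$$
Then $\hat\sigma_c^2$ is exactly the sandwich variance of $c'\hat\tau$ proposed in [2]; see Appendix A.3. We abbreviate $\varphi_c(\cdot\,;P)$ to $\varphi_c$.

### 2.2 A special case: $K$-way factorial treatments

With $K$ binary factors, the treatments are $z\in\{0,1\}^K$ and $L=2^K$. A *pairwise contrast* $\tau_z-\tau_l$ compares two combinations. A *factorial effect* has
$$c_z=\frac2L\prod_{i\in S}(2z_i-1)$$
for a nonempty set $S$ of factors. For $S=\{1\}$, it is the log MHR for adding the first treatment, averaged over all combinations of the others.

A factorial effect pools all groups, so its standard error can be of order $n^{-1/2}$ even when each group is small. Pooling does not reduce the bias of the individual coefficients. The two kinds of contrast therefore behave differently.

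### 2.3 Consistency and robust variance estimation

Let $\rho^w$ be the probability vector that equals $\pi$ for IPW, is the point mass at $z'$ for ATT, and is proportional to $1/\pi_z$ for OW. Put
$$\rho_z=\frac{\pi_z+L^{-1}+\rho^w_z}{3},\qquad a_z=|c_z|+\|c\|_1\rho_z,\qquad s_c^2=\sum_z\frac{a_z^2}{n\pi_z}.$$
The second term of $a_z$ measures the influence of group $z$ through the weights and the risk sets. We call a sequence of contrasts *regular* if $s_c=O(\sigma_c)$. Throughout, $\lesssim$ hides a constant depending only on $B$ and $p$.

**Theorem 1.** *Assume (A1)–(A6) and use IPW, ATT or OW. There is a constant $M_0=M_0(B,p)$ such that the following hold whenever $m\ge M_0\log n$.*

*(a) With probability tending to one, $\hat\tau$ exists and is unique. Moreover,*
$$\max_z|\hat\tau_z-\tau_z|=O_p\{(\log L/m)^{1/2}\}.$$

*(b) For all contrasts, $\sum_zc_z^2/(n\pi_z)\lesssim\sigma_c^2\lesssim s_c^2$, and*
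$$\sup_c|\hat\sigma_c^2-\sigma_c^2|/s_c^2=O_p(\varepsilon).$$

*(c) For every sequence of contrasts, there are nonrandom $b_c$ with $|b_c|\lesssim\|c\|_1/m$ such that*
$$c'\hat\tau-c'\tau=\frac1n\sum_i\varphi_c(O_i)+b_c+O_p(\varepsilon s_c).$$
*If $\varepsilon\to0$ and the sequence is regular, then $(c'\hat\tau-c'\tau-b_c)/\hat\sigma_c\to N(0,1)$ in distribution.*

*(d) Suppose the groups have comparable sizes and $L\log L=o(n)$. Let $x_L$ be the upper $0.05/\{L(L-1)\}$ quantile of $N(0,1)$. For any fixed $\kappa>0$, the intervals $c'\hat\tau\pm(1+\kappa)x_L\hat\sigma_c$ cover all pairwise contrasts simultaneously with probability at least $0.95-o(1)$. If $L\log^3L=o(n)$, this also holds with $\kappa=0$.*

Part (b) and the inequality $\|c\|_1^2\le\sum_zc_z^2/\pi_z$ show that the following contrasts are regular.

- Every contrast, for IPW or OW with comparable sizes, because $\sum_z\rho_z^2/\pi_z\lesssim1$.
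- Every contrast with $\|c\|_1=O(\|c\|_2)$, for ATT with comparable sizes, because $\sum_z\rho_z^2/\pi_z\lesssim L$.
- Every factorial effect, for IPW with arbitrary group sizes, because $\sum_z\rho_z^2/\pi_z\lesssim L^{-2}\sum_z\pi_z^{-1}$.
- Every contrast, when $P$ is fixed. This is the setting of [2].

Suppose the groups have comparable sizes and $L\log L=o(n)$. For a regular contrast, the interval $c'\hat\tau\pm1.96\hat\sigma_c$ is then asymptotically valid if $\|c\|_1^2/\|c\|_2^2=o(n/L)$. This always holds for pairwise contrasts. For factorial effects it becomes $L=o(\sqrt n)$, and Section 3 shows that this restriction cannot be relaxed.

### 2.4 A bias-corrected estimator

Split the sample into two halves, and let $\tilde P$ be the empirical distribution of the first. Put $k=\lceil\log_2n\rceil$. For each $j\le k$, divide the second half into $j$ blocks of nearly equal size, with empirical distributions $P_{j1},\dots,P_{jj}$. Following [12], form
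$$\tau(\tilde P)+\sum_{j=1}^k\frac1{j!}D^j\tau(\tilde P)[P_{j1}-\tilde P,\dots,P_{jj}-\tilde P].\tag{2}$$
Repeat with the halves exchanged. Let $\tilde\tau$ be the average of the two results, each weighted by the size of the half that supplied its blocks. Set $\tilde\tau=0$ if either is undefined.

The derivatives in (2) are obtained by implicit differentiation of the propensity and Cox equations with respect to case weights. The $j$th term involves only $2^j\le2n$ mixed partial derivatives of $\tau$, and no outcome model is needed.

**Theorem 2.** *Under the conditions of Theorem 1, for every sequence of contrasts,*
$$c'\tilde\tau-c'\tau=\frac1n\sum_i\varphi_c(O_i)+O_p(\varepsilon s_c).$$
*If $\varepsilon\to0$ and the sequence is regular, then $(c'\tilde\tau-c'\tau)/\hat\sigma_c\to N(0,1)$ in distribution.*

For IPW or OW with comparable sizes, one estimator therefore gives a valid interval for every contrast whenever $L\log L=o(n)$. Factorial effects have $s_c\asymp n^{-1/2}$ in this setting. They are estimated at the root-$n$ rate for all $L\le n/(BM_0\log n)$.

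### 2.5 Optimality of the growth condition

Let $\mathcal P_L$ consist of the randomized studies with $\pi_z=1/L$, $X\equiv1$, $C\equiv1$, and exponential $T(z)$ with rates in $[1,3/2]$. These laws satisfy (A1)–(A6) and proportional hazards, and the three weighting schemes have the same estimand. Adding independent covariates does not change the bounds below. Infima are over all estimators.

**Theorem 3.** *(a) For all $n$ and $L\ge2$,*
$$\inf_{\check\tau}\sup_{P\in\mathcal P_L}\Pr\left[\max_z|\check\tau_z-\tau_z|\ge\tfrac1{10}\min\{1,(L\log L/n)^{1/2}\}\right]\ge\tfrac14 .$$

*(b) For every $a>0$ there is $M(a)<\infty$ with the following property. If $L=2^K$ and $L\log L\ge M(a)n$, then for any factorial effect $c$,*
$$\liminf_{n\to\infty}\ \inf_{\check f}\sup_{P\in\mathcal P_L}\Pr\left(|\check f-c'\tau|\ge L^{-a}\right)\ge\tfrac12 .$$

By part (a), $\hat\tau$ attains the minimax rate with comparable sizes, and $L\log L=o(n)$ is necessary and sufficient for uniform consistency. Take part (b) with $a<1/2$ and $L\le n$. Together with Theorem 2, it shows that $n/\log n$ is the exact order at which root-$n$ estimation of factorial effects stops being possible.

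## 3 Illustration: a main effect in a large factorial study

Consider a $K$-way study with no treatment effect. Let $X\equiv1$ and $C\equiv1$, and let every $T(z)$ be standard exponential. The first treatment is given to three quarters of the patients: $\pi_z=3/(2L)$ if $z_1=1$, and $\pi_z=1/(2L)$ otherwise. Let $c$ be its main effect, so that $c'\tau=0$.

**Proposition 1.** *If $L\to\infty$ and $L\log L=o(n)$, then for IPW and OW,*
$$b_c=\left\{\frac{2(3e^{-1}-1)}{3(1-e^{-1})^2}+o(1)\right\}\frac Ln .$$
*The coverage of $c'\hat\tau\pm1.96\hat\sigma_c$ tends to $0.95$ if and only if $L/\sqrt n\to0$. It tends to zero if $L/\sqrt n\to\infty$.*

The constant is about $0.17$. Smaller groups have a larger downward bias in their log hazards, so the uncorrected analysis eventually declares a harmless treatment harmful. By Theorem 2, the interval centered at $c'\tilde\tau$ has asymptotically correct coverage throughout this range.

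## 4 Discussion

With comparable group sizes, the estimator and sandwich variance of [2] remain valid for pairwise hazard ratios whenever uniformly consistent estimation is possible at all. For a $K$-way study, the condition is $K2^K=o(n)$. Under IPW or OW, factorial effects need $4^K=o(n)$ without correction and only $K2^K=o(n)$ with it.

The results have several limits. Covariates are bounded and of fixed dimension, and the propensity model must be correct. For ATT weights, the expansions hold for all contrasts, but we have not shown that factorial effects are regular. Optimality refers to rates and growth conditions, and not to the semiparametric variance bound. Finally, the constants in Theorems 2 and 3(b) do not match, and we have not studied the finite-sample behavior of (2).

## References

1. Shu D, Young JG, Toh S, Wang R. Variance estimation in inverse probability weighted Cox models. *Biometrics* 2021;77:1101–1117.
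2. Zhao Z, Yang C, Li F. Propensity score weighted Cox regression for survival outcomes in observational studies with multiple or factorial treatments. arXiv:2601.22572.
3. Li F, Li F. Propensity score weighting for causal inference with multiple treatments. *Ann Appl Stat* 2019;13:2389–2415.
4. Morita H, Orihara S, Shimizu F, Taguri M. On the conservativeness of robust variance estimators in propensity score weighted Cox models. arXiv:2604.15104.
5. Lee SY, Kwon Y, Kim JK. MEC-Cox: machine-learning-assisted generalized entropy calibration for ATT marginal hazard-ratio estimation. arXiv:2606.08305.
6. Luo J, Rava D, Bradic J, Xu R. Doubly robust estimation under a possibly misspecified marginal structural Cox model. *Biometrika* 2025;112:asae065.
7. Li X, Ding P. General forms of finite population central limit theorems with applications to causal inference. *J Am Stat Assoc* 2017;112:1759–1769.
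8. Kramer P, Kennedy EH, Opper IM. Causal inference with high-dimensional treatments. arXiv:2602.21423.
9. Xia L, Nan B, Li Y. Statistical inference for Cox proportional hazards models with a diverging number of covariates. arXiv:2106.03244.
10. Neyman J, Scott EL. Consistent estimates based on partially consistent observations. *Econometrica* 1948;16:1–32.
11. Hahn J, Newey W. Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 2004;72:1295–1319.
12. Koltchinskii V, Li M. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
13. Chang W, Kuchibhotla AK. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
14. Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. *Probab Theory Relat Fields* 1999;113:221–253.
15. Lin DY, Wei LJ. The robust inference for the Cox proportional hazards model. *J Am Stat Assoc* 1989;84:1074–1078.
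16. Kiefer J. On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J Math* 1961;11:649–660.
17. Freedman DA. On tail probabilities for martingales. *Ann Probab* 1975;3:100–118.
18. Feller W. Generalization of a probability limit theorem of Cramér. *Trans Amer Math Soc* 1943;54:361–372.
19. Tsybakov AB. *Introduction to Nonparametric Estimation.* Springer; 2009.

## Appendix A. Proof of Theorem 1

We first bound the estimating equations and their inverse Jacobian uniformly in $L$. We then solve the equations for all measures near $P$, which gives consistency. Finally, we control the linearization error and the variance estimator.

### A.1 Setup and notation

Write $o=(u,d,j,x)$ for a value of $O$, with $x\in[-B,B]^p$. For a complex measure $Q$, put $Qg=\int g\,dQ$ and $Q_zg=Q[1\{Z=z\}g]/\pi_z$. We use two norms,
$$\|Q\|_V=\max_z\|Q_z\|_{\rm TV},\qquad \|Q\|_\square=\max_z\sup_I|Q_z(I)|,$$
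where $I$ ranges over products of intervals in $(u,d,x)$. We have $\|Q\|_\square\le\|Q\|_V$. For positive $Q$, also $\|Q\|_V\le1+\|Q-P\|_\square$. Define the convex set
$$\mathcal Q(\eta)=\{Q:\|Q\|_V<10,\ \|Q-P\|_\square<\eta\}.$$
A function of $Q$ is called holomorphic if it is holomorphic on every finite-dimensional affine slice.

After shifting the intercepts, the propensity model is $e_z=\pi_zr_z$, where
$$r_z(x)=\frac{e^{\gamma_z'x}}{\sum_l\pi_le^{\gamma_l'x}}.$$
Up to a common constant, the weights are $v_z/\pi_z$, where
$$v_z=\frac1{r_z}\quad\text{(IPW)},\qquad v_z(x)=\frac{e^{-\gamma_z'x}}{\sum_l\rho_l^we^{-\gamma_l'x}}\quad\text{(ATT and OW)}.$$
In each case $r_zv_z$ does not depend on $z$ and is proportional to $h$.

Let $\tau_z=\theta_z-\theta_0$, $\xi_z=(\gamma_z,\theta_z)$ and $\|\xi\|=\max_z|\xi_z|$. Define
$$y_z(t)=Q_z[v_z1\{U\ge t\}],\qquad \nu_z(t)=Q_z[v_z\delta1\{U\le t\}],$$
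$$\bar y=\frac1L\sum_ze^{\theta_z}y_z,\qquad \bar\nu=\frac1L\sum_z\nu_z,\qquad q_z=\frac{e^{\theta_z}y_z}{\bar y}.$$
The stacked equations are $F(\xi,Q)=0$, with
$$F_z^\gamma=Q_zX-Q[r_zX]-\sum_l\pi_l\gamma_l,\qquad F_z^\theta=\nu_z(1)-\int q_z\,d\bar\nu-\frac1L\sum_l\theta_l .$$
Note that $\sum_z\pi_zF_z^\gamma=-\sum_l\pi_l\gamma_l$ and $\sum_zF_z^\theta=-\sum_l\theta_l$. Hence $F=0$ is equivalent to the two sets of score equations together with the normalizations $\sum_l\pi_l\gamma_l=0$ and $\sum_l\theta_l=0$.

Let $A=-\partial F/\partial\xi$. Direct differentiation gives $D_QF[H]=\int G(o)H(do)$, where
$$G_z^\gamma(o)=\left\{\frac{1\{z=j\}}{\pi_j}-r_z(x)\right\}x,$$
$$G_z^\theta(o)=\frac{v_j(x)}{\pi_j}\left[d\left\{1\{z=j\}-\frac{q_z(u)}L\right\}-\int_{[0,u]}\left\{1\{z=j\}-\frac{q_z}L\right\}\frac{e^{\theta_j}\,d\bar\nu}{\bar y}\right].\tag{3}$$

*The population root.* Let $\gamma^*$ be the normalized true coefficient. By (A3), $|(\gamma_z^*-\gamma_l^*)'X|\le2\log B$, so (A6) gives $|\gamma_z^*|\lesssim1$. Let $S_z(t\mid X)$ be the conditional survival function of $T(z)$. At $(\gamma^*,P)$, assumptions (A1), (A2) and (A4) give
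$$y_z(t)=E\{r_zv_zS_z(t\mid X)\}\Pr(C\ge t\mid Z=z),\qquad d\nu_z=y_z\lambda_z^w\,dt,$$
where $\lambda_z^w$ is the marginal hazard in the target population. Both $y_z$ and $\lambda_z^w$ are $\asymp1$.

The log partial likelihood $L^{-1}\sum_z\theta_z\nu_z(1)-\int\log\bar y\,d\bar\nu$ is therefore strictly concave on $\{\sum_z\theta_z=0\}$ and tends to $-\infty$ at infinity there. Its unique maximizer $\theta^*$ satisfies
$$e^{\theta_z}\int y_z\,d\bar\nu/\bar y=\nu_z(1).\tag{4}$$
Taking ratios in (4) gives $|\theta_z^*-\theta_l^*|\lesssim1$. Thus $\xi^*=(\gamma^*,\theta^*)$ is bounded, and $\bar y\asymp1$ and $q_z\asymp1$ at $(\xi^*,P)$. Under proportional hazards, the centered log MHRs solve (4), as in Lemma 3 of [2].

### A.2 Key bounds for the weighted equations

Put $\omega_{zj}=1\{z=j\}+\rho_j$. For a block matrix $N$, let $\|N\|_*=\max_{z,j}|N_{zj}|/\omega_{zj}$. Since $\sum_l\omega_{zl}\omega_{lj}\le3\omega_{zj}$ and $\sum_j\omega_{zj}=2$,
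$$\|NN_1\|_*\le3\|N\|_*\|N_1\|_*,\qquad \|N\xi\|\le2\|N\|_*\|\xi\|.\tag{5}$$

Consider functions $g(t;\xi,Q)$ of $t\in[0,1]$, complex $\xi$ with $\|\xi-\xi^*\|<\eta_0$, and $Q\in\mathcal Q(\eta_0)$. Say that $g$ has *size* $b$ if three conditions hold:

- $g$ is holomorphic in $(\xi,Q)$;
- its supremum and total variation in $t$ are $\lesssim b$;
- $\sup_t|g(t;\xi,Q)-g(t;\xi_1,Q^1)|\lesssim b\,(\|\xi-\xi_1\|+\|Q-Q^1\|_\square)$ for any two points $(\xi,Q)$ and $(\xi_1,Q^1)$ of the domain.

Functions constant in $t$ are included.

**Lemma 1.** *For some $\eta_0=\eta_0(B,p)\in(0,1)$, $F_z$ has size $1$, $A_{zj}$ has size $\omega_{zj}$, and $G_z(o)$ has size $\omega_{zj}/\pi_j$, uniformly over $o$ in group $j$.*

*Proof.* Let $\partial_j$ denote differentiation in a coordinate of the $j$th block of $\xi$. For small $\eta_0$ and $\|\xi-\xi^*\|\le2\eta_0$, the denominators of $r_z$ and $v_z$ are averages of bounded terms whose real parts are $\gtrsim1$. Hence $r_z$, $v_z$ and their $x$-derivatives up to order $p$ are $\lesssim1$ on the cube. Applying $\partial_j$ introduces a factor $1\{z=j\}$, $\pi_j$ or $\rho_j^w$. The same bounds therefore hold for $\partial_jr_z$ and $\partial_jv_z$, with $\omega_{zj}$ in place of $1$. Cauchy's estimate gives the corresponding Lipschitz bounds in $\xi$ on the ball of radius $\eta_0$.

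Suppose the derivatives of $g(x)$ up to order $p$ are bounded by $b$. Applying the fundamental theorem of calculus in each coordinate writes $g$ as a mixture of orthant indicators, with mixing measure of total variation $\lesssim b$. So
$$|H_l[g(X)1_I(U,\delta)]|\lesssim b\|H\|_\square$$
for every measure $H$, group $l$ and rectangle $I$. Together with $\|Q\|_V<10$, this shows that $y_z$, $\nu_z$ and $F_z^\gamma$ have size $1$, and that their $\partial_j$-derivatives have size $\omega_{zj}$.

Sizes add under sums and multiply under products. Since $L^{-1}\sum_z\omega_{zj}\le4\rho_j$, the functions $\partial_j\bar y$ and $\partial_j\bar\nu$ have size $\rho_j$. Shrinking $\eta_0$ makes $|\bar y|\gtrsim1$. Then $1/\bar y$ and $q_z$ have size $1$, and $\partial_jq_z$ has size $\omega_{zj}$.

Sizes also multiply under integration against $\mu=\bar\nu$ or $\mu=\partial_j\bar\nu$. To see this, write
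$$\int g\,d\mu-\int g_1\,d\mu_1=\int(g-g_1)\,d\mu+\int g_1\,d(\mu-\mu_1).$$
The first term is at most $\sup|g-g_1|$ times the variation of $\mu$. By integration by parts, the second is $\lesssim\sup_t|\mu(t)-\mu_1(t)|$ times the sum of the supremum and variation of $g_1$. Applying these rules to $F_z^\theta$, $\partial_jF_z^\theta$ and (3) proves the lemma. ∎

**Lemma 2.** *The matrix $A_*=A(\xi^*,P)$ is invertible, and $\|A_*^{-1}\|_*\lesssim1$.*

*Proof.* Because $F^\gamma$ does not involve $\theta$, the matrix is block triangular. By (5) and Lemma 1, it suffices to bound the inverses of its diagonal blocks,
$$A^{\gamma\gamma}_{zj}=1\{z=j\}E(r_zXX')-\pi_jE(r_zr_jXX')+\pi_jI,$$
$$A^{\theta\theta}_{zj}=1\{z=j\}\int q_z\,d\bar\nu-\frac1L\int q_zq_j\,d\bar\nu+\frac1L .$$
For real $\beta=(\beta_z)$,
$$\sum_z\pi_z\beta_z'(A^{\gamma\gamma}\beta)_z=E\operatorname{Var}(\beta_Z'X\mid X)+\Big|\sum_z\pi_z\beta_z\Big|^2\ge B^{-2}\sum_z\pi_z|\beta_z|^2,$$
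using $e_z\ge\pi_z/B$ and $E(XX')\succeq I/B$. Hence $(A^{\gamma\gamma})^{-1}$ is bounded on $\ell_2(\pi)$.

Write $A^{\gamma\gamma}=\Lambda-N$, where $\Lambda$ is block diagonal with blocks $E(r_zXX')\succeq B^{-2}I$, and $|N_{zj}|\lesssim\pi_j$. Then
$$(A^{\gamma\gamma})^{-1}=\Lambda^{-1}+\Lambda^{-1}N\Lambda^{-1}+\Lambda^{-1}N(A^{\gamma\gamma})^{-1}N\Lambda^{-1}.$$
Column $j$ of $N$ has $\ell_2(\pi)$ norm $\lesssim\pi_j$, and $N$ is bounded from $\ell_2(\pi)$ to $\ell_\infty$. So block $(z,j)$ of the inverse is $\lesssim1\{z=j\}+\pi_j\lesssim\omega_{zj}$.

The same argument applies to $A^{\theta\theta}$, with the uniform distribution in place of $\pi$ and the probabilities $q_z/L\asymp1/L$ in place of $e_z$. ∎

### A.3 Consistency

For a contrast $c$, put $f(Q)=c'\tau(Q)$ and $\alpha(o)=a_j/\pi_j$. The definitions give
$$P\alpha=2\|c\|_1,\qquad P\alpha^2=ns_c^2,\qquad \max\alpha\le ns_c/\sqrt m,\qquad \|c\|_1\le\sqrt n\,s_c.\tag{6}$$

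**Lemma 3.** *For some $\eta=\eta(B,p)\in(0,1)$, the fit exists and is unique for positive $Q\in\mathcal Q(\eta)$, and it extends holomorphically to all of $\mathcal Q(\eta)$. On this set,*
$$\max_z|\tau_z(Q)-\tau_z|\lesssim\|Q-P\|_\square,\qquad Df(Q)[H]=\int\varphi_c(o;Q)H(do),$$
$$|\varphi_c(o;Q)|\lesssim\alpha(o),\qquad|\varphi_c(o;Q)-\varphi_c(o;Q^1)|\lesssim\alpha(o)\|Q-Q^1\|_\square.\tag{7}$$

*Proof.* The map $\xi\mapsto\xi+A_*^{-1}F(\xi,Q)$ has derivative $A_*^{-1}(A_*-A)$. By Lemmas 1 and 2, there is $\eta_1<\eta_0$ such that this derivative has $*$-norm at most $1/6$ when $\|\xi-\xi^*\|\le\eta_1$ and $Q\in\mathcal Q(\eta_1)$. Choose $\eta\le\eta_1$ so that $\|A_*^{-1}F(\xi^*,Q)\|\le\eta_1/2$ on $\mathcal Q(\eta)$.

By (5), the map is then a $1/3$-contraction of the ball $\|\xi-\xi^*\|\le\eta_1$ into itself. Its iterates from $\xi^*$ are holomorphic in $Q$ and converge uniformly. The fixed point $\xi(Q)$ is thus holomorphic, and Lemma 1 gives
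$$\|\xi(Q)-\xi(Q^1)\|\lesssim\|Q-Q^1\|_\square.$$

A Neumann series in the $*$-norm gives $\|A^{-1}\|_*\lesssim1$ at $(\xi(Q),Q)$. The identity $A^{-1}-A_1^{-1}=A^{-1}(A_1-A)A_1^{-1}$ shows that this inverse is Lipschitz from $\|\cdot\|_\square$ to $\|\cdot\|_*$. Implicit differentiation gives $D\xi(Q)[H]=\int A^{-1}G(o)H(do)$. By Lemma 1,
$$|\{A^{-1}G(o)\}_z|\lesssim\omega_{zj}/\pi_j,\tag{8}$$
with a Lipschitz constant of the same order. Since $\sum_z|c_z|\omega_{zj}=a_j$, (7) follows.

For positive $Q$ the iterates are real. Both log likelihoods are concave, and invertibility of the diagonal blocks of $A$ makes their Hessians nonsingular apart from a common shift. So $\xi(Q)$ is the unique normalized fit. ∎

At $Q=P_n$, the functions $G^\gamma$ and $G^\theta$ are, up to constant rescaling of the equations, the propensity score contribution and the corrected Cox contribution $\Psi_i$ in Theorem 1 of [2]. The sandwich there is $n^{-2}\sum_i\{A^{-1}G(O_i)\}^{\otimes2}$, expressed relative to treatment $0$. Its value for the contrast $c$ is $\hat\sigma_c^2$.

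Two consequences of Lemma 3 will be used. First, differentiating under the integral and using symmetry shows that $D^jf(Q)[H_1,\dots,H_j]$ is the integral of the bounded kernel $D^jf(Q)[\Delta_{o_1},\dots,\Delta_{o_j}]$ against $H_1\otimes\dots\otimes H_j$. Second, $f(tP)=f(P)$ for $t$ near $1$, so
$$P\varphi_c=0,\qquad D^2f(P)[P,P]=0.\tag{9}$$

*Proof of Theorem 1(a).* Kiefer's inequality [16] states that an empirical distribution function based on $N$ observations has uniform error above $t$ with probability at most $Me^{-Nt^2}$, where $M$ depends only on the dimension. Apply it within each group, conditionally on the group size $n_z$, and apply Bernstein's inequality to $n_z$. The probability of a rectangle is a signed sum of at most $2^{p+2}$ values or limits of the distribution function. Hence, for some $\kappa_0=\kappa_0(p)>0$,
$$\Pr(\|P_n-P\|_\square>t)\lesssim Le^{-\kappa_0mt^2},\qquad0<t\le1.\tag{10}$$
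Since $L\le n$, we can choose $M_1$ and then $M_0$ so that $M_1\varepsilon\le\eta/8$ and the event
$$\mathcal E=\{\|P_n-P\|_\square\le M_1\varepsilon\}$$
has $\Pr(\mathcal E^c)\lesssim n^{-10}$. We choose them so that the same holds for each half sample. On $\mathcal E$, we have $n_z\le2n\pi_z$ and $P_n\in\mathcal Q(\eta)$. Part (a) follows from (10) and Lemma 3. ∎

### A.4 Asymptotic linear representation

Define
$$R=1_{\mathcal E}\{f(P_n)-f(P)-P_n\varphi_c\},\qquad b_c=ER.$$
Lemma 3 gives $|R|\lesssim\|c\|_1$.

**Lemma 4.** *We have $|b_c|\lesssim\|c\|_1/m$ and*
$$b_c=\frac1{2n}E\,D^2f(P)[\Delta_O,\Delta_O]+O(\varepsilon\|c\|_1/m).\tag{11}$$
*For a constant $M$ and all $1\le x\le m$,*
$$\Pr(|R-b_c|>M\varepsilon s_c\sqrt x)\lesssim e^{-x}+n^{-8}.\tag{12}$$

*Proof.* Put $g(o;Q)=\varphi_c(o;Q)-\varphi_c(o)$ and $Q_t=P+t(P_n-P)$. By (9),
$$R=1_{\mathcal E}\int_0^1(P_n-P)g(\cdot\,;Q_t)\,dt.$$
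A superscript $(i)$ indicates that $O_i$ is replaced by an independent copy $O_i'$.

*The mean.* The observations are exchangeable, and $O_1$ is independent of $P_n^{(1)}$. Therefore
$$b_c=\int_0^1E\{1_{\mathcal E}\,g(O_1;Q_t)-1_{\mathcal E^{(1)}}\,g(O_1;Q_t^{(1)})\}\,dt.$$
Suppose $\|Q\|_V\le2$ and $\|Q-P\|_\square\le\eta/8$. Cauchy's estimate in the direction $H$, applied to both bounds in (7), gives
$$|D^2f(P)[\Delta_o,H]|\lesssim\alpha(o)\|H\|_V,$$
$$|\{D^2f(Q)-D^2f(P)\}[\Delta_o,H]|\lesssim\alpha(o)\|H\|_V\|Q-P\|_\square.$$
Also $\|\Delta_o\|_V\le n/m$. So on $\mathcal E\cap\mathcal E^{(1)}$, the difference inside the expectation equals
$$\frac tnD^2f(P)[\Delta_{O_1},\Delta_{O_1}-\Delta_{O_1'}]+O\{\alpha(O_1)\varepsilon/m\}.$$
The complement has probability $\lesssim n^{-10}$, and all terms there are $\lesssim n\|c\|_1$. Taking expectations and using (9) proves (11). The leading term of (11) is $\lesssim P\alpha/m$, which bounds $b_c$.

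*The fluctuation.* On $\mathcal E\cap\mathcal E^{(i)}$, the segment from $P_n^{(i)}$ to $P_n$ stays within $M_1\varepsilon$ of $P$ in $\|\cdot\|_\square$. Integrating along it and using (7) gives
$$|R-R^{(i)}|\le M_2\varepsilon\{\alpha(O_i)+\alpha(O_i')\}/n.$$
The variables $W_i=E(R-R^{(i)}\mid O_1,\dots,O_i)$ are martingale differences with sum $R-b_c$. Clip $W_i$ at $\pm M_2\varepsilon\{\alpha(O_i)+P\alpha\}/n$, subtract the conditional mean given the past, and call the result $\tilde W_i$.

Only the exceptional events contribute to the clipping error, so $E|W_i-\tilde W_i|\lesssim n^{-10}\|c\|_1$. By (6) and Markov's inequality,
$$\Pr\Big(\sum_i|W_i-\tilde W_i|>\varepsilon s_c\Big)\lesssim n^{-8}.$$
Again by (6), the $\tilde W_i$ are bounded by some $b\lesssim\varepsilon s_c/\sqrt m$, and their conditional variances sum to at most $v\lesssim\varepsilon^2s_c^2$. Freedman's inequality [17] bounds $\Pr(|\sum_i\tilde W_i|>t)$ by $2\exp\{-t^2/(2v+2bt)\}$. This proves (12). ∎

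Lemma 4 gives the expansion in Theorem 1(c).

### A.5 Asymptotic normality and variance estimation

*Bounds on the variance.* The upper bound in (b) follows from (6) and (7). For the lower bound, work at $(\xi^*,P)$ and put
$$\beta=(A^{\theta\theta})^{-1}c,\qquad g_j(t)=\beta_j-\frac1L\sum_zq_z(t)\beta_z.$$
The matrix $A^{\theta\theta}$ is symmetric and its columns sum to one. Hence $\sum_z\beta_z=0$ and $c_j=\int q_jg_j\,d\bar\nu$, which gives $|c_j|\lesssim\int_0^1|g_j|$.

Since $G^\gamma$ depends only on $(j,x)$, (3) shows that, apart from a function of $(j,x)$,
$$\varphi_c(o)=\frac{v_j(x)}{\pi_j}\left\{d\,g_j(u)-\int_0^ug_j\frac{e^{\theta_j}d\bar\nu}{\bar y}\right\}.$$
Its values at $(u,d)=(u,1)$ and $(1,0)$ differ by $v_j(x)\tilde g_j(u)/\pi_j$, where
$$\tilde g_j(u)=g_j(u)+\int_u^1g_j\frac{e^{\theta_j}d\bar\nu}{\bar y}.$$
Given $(Z,X)$, observed events have density $\gtrsim1$ on $[0,1]$, and the outcome $(1,0)$ has probability $\gtrsim1$. A variance is half the mean squared difference of two independent copies, so
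$$\operatorname{Var}(\varphi_c\mid Z=j,X)\gtrsim\pi_j^{-2}\int_0^1\tilde g_j^2 .$$
The measure $e^{\theta_j}d\bar\nu/\bar y$ has a bounded density. Gronwall's inequality therefore gives $\int|g_j|\lesssim\int|\tilde g_j|$, and the conditional variance is $\gtrsim c_j^2/\pi_j^2$. Averaging over $(Z,X)$ proves the lower bound.

*The sandwich estimator.* On $\mathcal E$, (7) gives, for all contrasts at once,
$$|P_n\varphi_c(\cdot\,;P_n)^2-P_n\varphi_c^2|\lesssim\varepsilon P_n\alpha^2\le2\varepsilon ns_c^2.$$
Write $\varphi_c=\sum_zc_z\psi_z$, where $\psi_z$ is the $\theta_z$-coordinate of $A_*^{-1}G$. Put $\Gamma_{zl}=\sum_j\omega_{zj}\omega_{lj}/\pi_j$. By (8),
$$|\psi_z\psi_l|\lesssim\Gamma_{zl}\,n/m,\qquad P|\psi_z\psi_l|\lesssim\Gamma_{zl}.$$
Bernstein's inequality and a union bound over the $L^2\le n^2$ pairs give
$$\max_{z,l}|(P_n-P)\psi_z\psi_l|/\Gamma_{zl}=O_p(\varepsilon).$$
Since $\sum_{z,l}|c_z||c_l|\Gamma_{zl}=ns_c^2$, part (b) follows. The same argument covers the $\gamma$-coordinates of the sandwich.

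*Normality.* For a regular sequence, (6) and (7) show that the summands $\varphi_c(O_i)/(n\sigma_c)$ are bounded by $O(m^{-1/2})$. They are centered, with total variance one. Lindeberg's theorem and part (b) complete the proof of (c).

*Simultaneous coverage.* With comparable sizes, $\sigma_c\asymp s_c\asymp m^{-1/2}$ and $|b_c|\lesssim1/m$, uniformly over pairwise contrasts. Bernstein's inequality gives $\max_c|P_n\varphi_c|/\sigma_c=O_p(\sqrt{\log n})$. Combining this with part (b) and with (12) at $x=3\log n$ yields
$$\max_c\left|\frac{c'\hat\tau-c'\tau}{\hat\sigma_c}-\frac{P_n\varphi_c}{\sigma_c}\right|=O_p\left(\frac{\log n}{\sqrt m}\right).\tag{13}$$

Suppose first that $L\log^3L=o(n)$, so that $\log^3n=o(m)$. Then (13) is at most $t_n$ with probability tending to one, for some $t_n=o(1/x_L)$. We use the following form of Cramér's theorem [18]: for independent centered summands bounded by $b$ and with total variance one, the ratio of the tail at $x\ge0$ to the normal tail tends to one when $b(1+x)^3\to0$. It gives, uniformly over pairs,
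$$\Pr(|P_n\varphi_c|/\sigma_c>x_L-t_n)=\frac{0.1+o(1)}{L(L-1)}.$$
A union bound over the $L(L-1)/2$ pairs proves (d) with $\kappa=0$.

For the remaining claim, passing to subsequences lets us assume $L>\sqrt n$. Then (13) is $o_p(x_L)$, and $x_L\sim2\sqrt{\log L}=o(\sqrt m)$. Bernstein's inequality gives
$$\Pr\{|P_n\varphi_c|/\sigma_c>(1+\kappa/2)x_L\}=o(L^{-2}),$$
and a union bound finishes the proof. ∎

## Appendix B. Proof of Theorem 2

Condition on the first half, and assume $\|\tilde P-P\|_\square\le M_1\varepsilon\le\eta/8$. This event has probability tending to one. Put $H_0=P-\tilde P$. Since $\|\tilde P\|_V\le2$ and $\|H_0\|_V\le3$,
$$\tilde P+\zeta H_0+H\in\mathcal Q(\eta)\quad\text{whenever }|\zeta|\le2\text{ and }\|H\|_V\le\eta/2.\tag{14}$$

Apply $c'$ to (2), write $P_{ji}-\tilde P=H_0+(P_{ji}-P)$, and expand. Let $V_{jl}$ be the sum of the $\binom jl$ terms of order $j$ that contain exactly $l$ centered factors, with $V_{00}=f(\tilde P)$. For large $n$, each block at order $j$ has at least $n/(4j)$ observations. Below, $\|\cdot\|_2$ is the conditional $L_2$ norm.

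### B.1 Terms with no centered factor

The sum $\sum_{j\le k}V_{j0}$ is the Taylor polynomial of $\zeta\mapsto f(\tilde P+\zeta H_0)$, evaluated at $\zeta=1$. By (14), this function is holomorphic and $\lesssim\|c\|_1$ on $|\zeta|\le2$. Cauchy's estimate and (6) give
$$\Big|\sum_{j=0}^kV_{j0}-f(P)\Big|\lesssim2^{-k}\|c\|_1\le s_c/\sqrt n.\tag{15}$$

### B.2 Terms with one centered factor

Expand
$$\varphi_c(o;\tilde P+\zeta H_0)-\varphi_c(o)=\sum_{i\ge0}g_i(o)\zeta^i.$$
By (7), the left side is $\lesssim\varepsilon\alpha(o)$ for $|\zeta|\le2$, so $|g_i|\lesssim2^{-i}\varepsilon\alpha$. We have
$$V_{11}=(P_{11}-P)(\varphi_c+g_0),\qquad V_{j1}=\frac1j\sum_{i=1}^j(P_{ji}-P)g_{j-1}\quad(j\ge2).$$
By (6) and (9),
$$\Big\|\sum_{j=1}^kV_{j1}-P_{11}\varphi_c\Big\|_2\lesssim\sum_{j\ge1}2^{-j}\sqrt j\,\varepsilon s_c\lesssim\varepsilon s_c.\tag{16}$$

### B.3 Terms with two or more centered factors

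A point mass can have norm $n/m$. The next lemma shows that, in $L_2$, each point mass argument costs only the square root of this factor.

**Lemma 5.** *Let $W$ be an $r$-linear form on measures, with a measurable kernel, such that $|W[H_1,\dots,H_r]|\le\prod_i\|H_i\|_V$. Then*
$$E|W[\Delta_{O_1},\dots,\Delta_{O_r}]|^2\le(n/m)^r.$$

*Proof.* For each $i$ and $z$, take a draw $O_{iz}$ from group $z$ and a random sign $\chi_{iz}$, all independent. The measures $H_i=\sum_z\chi_{iz}\pi_z\Delta_{O_{iz}}$ have $\|H_i\|_V=1$. Orthogonality of the signs gives
$$1\ge E|W[H_1,\dots,H_r]|^2=\sum_{z_1,\dots,z_r}\Big(\prod_i\pi_{z_i}^2\Big)E|W[\Delta_{O_{1z_1}},\dots,\Delta_{O_{rz_r}}]|^2.$$
Now use $\pi_z^2\ge(m/n)\pi_z$. ∎

For $2\le l\le j$, consider the kernel
$$\mathcal K(o_1,\dots,o_l)=D^jf(\tilde P)[\Delta_{o_1},\dots,\Delta_{o_l},H_0,\dots,H_0].$$
Apply Cauchy's estimate to $\varphi_c(o_1;\cdot)$, using radius $2$ in the direction $H_0$ and radius $\eta/(2l)$ in each of $l-1$ directions $H_2,\dots,H_l$ of unit $V$-norm. This is allowed by (14), and it gives
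$$|D^jf(\tilde P)[\Delta_{o_1},H_2,\dots,H_l,H_0,\dots,H_0]|\lesssim\alpha(o_1)\,(j-l)!\,2^{l-j}(2l/\eta)^{l-1}.$$
The hidden constant is that of (7), so it does not depend on $j$ or $l$. Lemma 5 and (6) yield
$$\|\mathcal K\|_{L_2(P^l)}\lesssim\sqrt n\,s_c\,(j-l)!\,2^{l-j}(2l/\eta)^{l-1}(n/m)^{(l-1)/2}.$$

The blocks are independent, and centering a kernel in each argument does not increase its $L_2$ norm. So integrating $\mathcal K$ against $l$ centered block distributions gives a variable with $L_2$ norm at most $(4j/n)^{l/2}\|\mathcal K\|_{L_2(P^l)}$. Using $\binom jl(j-l)!/j!=1/l!$ and $l^l\le e^ll!$, we obtain
$$\|V_{jl}\|_2\lesssim2^{-j}\sqrt m\,s_c\left(\frac{64e^2j}{\eta^2m}\right)^{l/2}.$$
Enlarge $M_0$ so that $64e^2k/(\eta^2m)\le1/4$. Summing the geometric series in $l$ gives
$$\sum_{j=2}^k\sum_{l=2}^j\|V_{jl}\|_2\lesssim\frac{s_c}{\sqrt m}\sum_{j\ge2}j2^{-j}\lesssim\frac{s_c}{\sqrt m}.\tag{17}$$

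By (15)–(17), the contrast of (2) equals $f(P)+P_{11}\varphi_c+O_p(\varepsilon s_c)$. Averaging over the two halves replaces $P_{11}$ by $P_n$. Normality follows as in Appendix A.5. ∎

## Appendix C. Proofs of Theorem 3 and Proposition 1

### C.1 Lower bound for uniform estimation

Put $u=\frac14\min\{1,(L\log L/n)^{1/2}\}$. Consider the law with all rates equal to $1$, and the $L$ alternatives in which exactly one group has rate $1+u$. Their vectors $\tau$ are separated by at least $\log(1+u)\ge0.8u$ in the maximum norm.

Censoring does not increase Kullback–Leibler divergence. The divergence of each alternative from the null, for the whole sample, is therefore at most
$$\frac nL\left\{\log(1+u)-\frac u{1+u}\right\}\le\frac{nu^2}L\le\frac{\log L}{16}.$$
Under these conditions, Theorem 2.5 of [19] states that every estimator has error at least half the separation, under one of the laws, with probability at least
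$$\frac{\sqrt L}{1+\sqrt L}\left\{\frac78-(8\log L)^{-1/2}\right\}.$$
This exceeds $1/4$ for $L\ge2$, which proves Theorem 3(a). ∎

### C.2 Lower bound for factorial effects

We may assume $a<1/2$. In this subsection, put $k=\lceil(a/8)\log L\rceil$, $r=e^{24/a}$ and $M(a)=e^{2(r+1)}$. Let $\Pi_0$ and $\Pi_1$ put mass $2^{1-k}\binom ki$ at $i/(2k)$, for even and odd $i\in\{0,\dots,k\}$ respectively. For a smooth real function $g$, the mean value theorem for finite differences gives
$$|\Pi_0g-\Pi_1g|=2(4k)^{-k}|g^{(k)}(u_*)|\quad\text{for some }u_*\in[0,1/2].\tag{18}$$
Define two priors on $\mathcal P_L$. Groups with $c_z<0$ have rate $1$. Groups with $c_z>0$ have rates $1+u_z$, with the $u_z$ drawn independently from $\Pi_0$ under one prior and from $\Pi_1$ under the other.

*The estimands are separated.* The effect $c'\tau$ is the average of $L/2$ independent values of $\log(1+u_z)$. Its prior standard deviation is therefore $O(L^{-1/2})$. By (18), its two prior means differ by at least
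$$2(6k)^{-k}(k-1)!\ge\frac2k(6e)^{-k}\ge e^{-4k}\ge e^{-4}L^{-a/2}.$$

*The data distributions are close.* Condition on the treatment assignments. Relative to rate $1$, the likelihood of group $z$ is
$$\ell_z(u)=\prod_{i:Z_i=z}(1+u)^{\delta_i}e^{-uU_i}.$$
This is an entire function with $|\ell_z(u)|\le e^{2|u|n_z}$. Cauchy's estimate with radius $r$, together with (18), gives
$$|\Pi_0\ell_z-\Pi_1\ell_z|\le r^{-k}e^{2(r+1)n_z}.$$
The groups are conditionally independent under each prior, and $n_z$ is binomial with parameters $n$ and $1/L$. The total variation distance between the two mixtures is thus at most
$$Lr^{-k}\exp\{(n/L)e^{2(r+1)}\}\le L\cdot L^{-3}\cdot L\to0.$$

Given an estimator, test between the priors by choosing the prior mean nearer to the estimate. By Chebyshev's inequality, each error probability of this test is at most
$$\sup_P\Pr(|\check f-c'\tau|\ge L^{-a})+o(1).$$
The two error probabilities sum to at least $1-o(1)$. This proves Theorem 3(b). ∎

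### C.3 Proof of Proposition 1

We evaluate (11). Put $\mu=E\delta=EU=1-e^{-1}$. Fix $o$ in group $j$, and let $Q=P+\zeta\pi_j\Delta_o$, with $\zeta$ in a small complex disc that does not depend on $L$.

Since $X\equiv1$, the propensity equations make $v_z$ proportional to $1/Q_z1$. After canceling the common factor, every group $z\ne j$ has $y_z(t)=e^{-t}$ and $d\nu_z=e^{-t}dt$, while
$$\nu_j(1)=\frac{\mu+\zeta d}{1+\zeta},\qquad\int_0^1y_j\,dt=\frac{\mu+\zeta u}{1+\zeta}.$$
Here $\theta^*=0$ and $|\theta_z|<1$, so (4) forces all $\theta_z$ with $z\ne j$ to share a value $\theta_\bullet$. Group $j$ has weight $1/L$ in $\bar\nu$ and $\bar y$. Hence $d\bar\nu/\bar y=e^{-\theta_\bullet}dt+O(1/L)$ in total variation. Equation (4) for group $j$ now gives, uniformly on the disc,
$$f(Q)=c_j(\theta_j-\theta_\bullet)=c_j\left\{\log\frac{\mu+\zeta d}{\mu+\zeta u}+O(1/L)\right\}.$$
Cauchy's estimate allows us to differentiate twice, so
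$$D^2f(P)[\Delta_o,\Delta_o]=\frac{c_j}{\pi_j^2}\left\{\frac{u^2-d}{\mu^2}+O(1/L)\right\}.$$
We have $E(U^2-\delta)=1-3e^{-1}$ and $\sum_jc_j/\pi_j=-4L/3$. Substituting into (11) gives the stated formula for $b_c$.

Finally, $\sigma_c\asymp n^{-1/2}$, so $b_c/\sigma_c\asymp L/\sqrt n$. The statements on coverage follow from Theorem 1(b) and (c). ∎
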